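\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Majority rule and loss of coherence in a binary mean field game with skewed private fields and vanishing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary opinion game of Dai Pra, Sartori and Tolotti, each player is rewarded both for agreeing with the population and for following a private random field. For symmetric fields, their simulations indicate that the $N$-player feedback Nash equilibrium always selects a \emph{coherent} mean field equilibrium, one that keeps the sign of the initial mean opinion. We prove that this fails for a class of skewed fields, centered ones included, when opinions also flip spontaneously at a rate $\eta_N$ with $1/N\ll\eta_N\ll1$. Let the fields take finitely many values in $[-\e,1)$, where $0\le\e<1$, and let a fraction $p$ of the players share a value $\gamma>0$, with $p(1-\e)^2>1-p$. Then, for every horizon above a threshold independent of $N$, the final mean opinion converges to the largest mean field equilibrium, which is close to $+1$. This holds for every initial mean, unanimity on $-1$ included, and however small $\gamma$ is. If the fields have nonpositive mean and the initial mean is negative, the equilibrium selected on long horizons is incoherent, and it minimizes neither the aggregate cost nor the potential. For weak two-valued fields with unequal probabilities, the long-horizon consensus has the sign of the median field.

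\bigskip
\noindent\textbf{Keywords}: Equilibrium selection; Mean field games; Pivotal players; Random fields; Social interaction

\medskip
\noindent\textbf{JEL Classification}: C73; D71

\medskip
\noindent\textbf{MSC Classification}: 91A16; 91B14; 60J27
\end{abstract}

\section{Introduction}

We study equilibrium selection in a game where $N$ players hold a binary opinion and pay a quadratic cost for the rate at which they change it. At a final time $T$, player $i$ collects $x_i(T)(m_N(T)+y_i)$. Here $x_i\in\{-1,1\}$ is her opinion, $m_N$ is the mean opinion, and $y_i$ is a static random field describing her private preference.

The model is due to Dai Pra, Sartori and Tolotti \cite{DST}, who take $y_i=\pm\e$ with equal probabilities. They determine all the equilibria of the mean field game, of which there can be five. They then use simulations to see which one is approached by the unique feedback Nash equilibrium of the $N$-player game. Their first observation (Property~1 in \cite{DST}) is that the selected equilibrium is always \emph{coherent}: the final mean has the sign of the initial mean $m_0$. The selection rule they conjecture (Property~3) builds on this. The \emph{underdogs}, whose field opposes $m_0$, would obtain the coherent equilibrium that suits them best, but could never reverse the sign.

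We ask how far coherence extends beyond the symmetric law. Suppose that a \emph{bloc}, forming a fraction $p$ of the population, shares a field $\gamma>0$, that no field is below $-\e$, and that $p(1-\e)^2>1-p$. We allow spontaneous flips at any rate $\eta_N$ with $\eta_N\to0$ and $N\eta_N\to\infty$, which leaves the mean field game unchanged. We prove that, for $T$ large but independent of $N$, the $N$-player game selects the largest equilibrium, close to $+1$, from every initial condition. In this setting:
\begin{itemize}
\item \emph{Coherence fails even for centered fields.} A population that starts unanimous ends almost unanimous on the opposite opinion. Such examples exist for every $p\in(1/2,1)$, provided the fields are weak.
\item \emph{Numbers prevail over intensity.} The hypothesis puts no positive lower bound on $\gamma$. An almost indifferent bloc overrules a minority that has much more at stake in total.
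\end{itemize}
The second point marks a limit of the analogy with the random field Curie--Weiss model drawn in \cite{DST}. There the energies of the two consensus states differ by $2\sum_iy_i$, so the mean of the fields decides between them. Here, for weak two-valued fields, the median decides.

Two restrictions should be kept in mind. The proof needs the noise, although the expected total number of spontaneous flips may diverge arbitrarily slowly. Also, the symmetric law does not satisfy our hypothesis. Thus we do not refute Property~1 in the setting where it was formulated; we exhibit an obstruction to extending it.

In the literature, the closest rigorous result is that of Cecchin, Dai Pra, Fischer and Pelino \cite{CDFP}. Without fields or noise, and for $m_0\ne0$, they prove that the $N$-player game selects the coherent equilibrium, which also minimizes the potential of the game. Bayraktar and Zhang \cite{BZ} obtain a similar selection result for the noiseless case of a model of Hajek and Livesay \cite{HL}, from which we borrow the spontaneous flips. Both proofs use the symmetry between the two opinions. Minimizers of the potential are also selected by vanishing common noise in finite state games \cite{CD}, and by open-loop equilibria in linear-quadratic games \cite{DF,CDi}. Daudin, Jackson and Seeger \cite{DJS} recently proved the same for open-loop equilibria of a class of submodular potential diffusion games with generic initial data, and left the closed-loop case open. Our game is potential and submodular too. Our result therefore shows that this selection principle does not carry over to feedback equilibria of finite state games with static types and vanishing noise.

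Several ideas in the proof have earlier sources. A region that players do not wish to leave is central to \cite{CDFP}. That backward induction with asynchronous moves can spread a preferred outcome is known from \cite{Gale,CKLS}. That noise makes single players negligible is the theme of \cite{FLP} and, for mean field games, of \cite{Lacker}. We also use the monotone iteration of best responses, as in \cite{MR}. What we add is a moving barrier for the Nash system that depends only on the opinions of the bloc. It advances at a speed proportional to $N$, whatever the opposing players do.

Section~\ref{sec:model} presents the game and Section~\ref{sec:results} states the results. Section~\ref{sec:N} describes the two steps of the argument, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{A binary game with general local fields}\label{sec:model}

\subsection{The $N$-player game}

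Let $\pi$ be a probability with finite support $\cY\subset(-1,1)$. The fields $y_1,\dots,y_N$ have law $\pi$, the initial opinions $x_1(0),\dots,x_N(0)\in\{-1,1\}$ have mean $m_0\in[-1,1]$, and all these variables are independent. We put $m(\x)=\frac1N\sum_ix_i$ and $m_N(t)=m(\x(t))$.

Player $i$ chooses a feedback control $u_i\geq0$, a function of time, $\x$ and $\y$. Her opinion flips at rate $u_i+\eta$, where $\eta\in[0,1]$, and she minimizes
\[
\E\left[\frac12\int_0^Tu_i^2\,dt-x_i(T)\big(m_N(T)+y_i\big)\right].
\]
The game of \cite{DST} has $\eta=0$ and $\pi$ uniform on $\{-\e,\e\}$.

We work with rewards (negative costs) and with the remaining time $\tau=T-t$, and we omit $\y$ from the notation. Let $\x^j$ be $\x$ with its $j$-th component flipped, and let $\nabla^jf(\x)=f(\x^j)-f(\x)$. The Hamilton--Jacobi--Bellman system is
\begin{equation}\label{nash}
\begin{cases}
\displaystyle\partial_\tau w_i=\sum_{j\neq i}(u_j+\eta)\nabla^jw_i+\eta\nabla^iw_i+\tfrac12u_i^2,\qquad u_j=(\nabla^jw_j)^+,\\
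w_i(0,\x)=x_i\big(m(\x)+y_i\big).
\end{cases}
\end{equation}
This is a locally Lipschitz system of ordinary differential equations. By the usual verification argument, $w_i$ is the best expected reward of player $i$ against the controls of the others. The running cost is nonnegative and the zero control is available, so
\begin{equation}\label{bounds}
|w_i|\leq1+|y_i|\le2,\qquad0\leq u_i\leq4 .
\end{equation}
Hence \eqref{nash} has a unique global solution. As in \cite{DST}, \emph{the Nash equilibrium} is the feedback $u_i(T-t,\x)$ that it defines. From now on $\x(t)$ evolves under this feedback. Unless stated otherwise, $\eta=\eta_N$ satisfies
\begin{equation}\label{noise}
\eta_N\to0,\qquad N\eta_N\to\infty .
\end{equation}

\subsection{The mean field game}

The limit game has no noise. Suppose a representative player with field $y$ expects the final mean $m$, and put $b=m+y$. By the computation in \cite[Sections 2.3--2.4]{DST}, she keeps her opinion if it has the sign of $b$, and otherwise flips at rate $2|b|/(1+|b|\tau)$. Her total cost is $-|b|$ in the first case and $-|b|+2|b|/(1+|b|T)$ in the second. Averaging gives the resulting final mean and the aggregate cost:
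\begin{align*}
F(m)&=\sum_{y\in\cY}\pi(y)\left[\sign(m+y)+\frac{m_0-\sign(m+y)}{(1+T|m+y|)^2}\right],\\
J(m)&=\sum_{y\in\cY}\pi(y)\left[-|m+y|+\frac{|m+y|-m_0(m+y)}{1+T|m+y|}\right].
\end{align*}
The \emph{equilibria} are the solutions of $F(m)=m$. Since $F$ is a continuous nondecreasing map of $[-1,1]$ into itself, there are a smallest equilibrium $\underline m$ and a largest one $\overline m$. An equilibrium $m$ is \emph{coherent} if $mm_0>0$ and \emph{incoherent} if $mm_0<0$.

As $J'=-F$, the equilibria are the critical points of the \emph{potential}
\[
\Pi(m)=J(m)+\tfrac12m^2 .
\]
Its minimizers are the optimal final means of the associated mean field control problem, whose cost is $\E[\frac12\int_0^Tu^2dt-x(T)y]-\frac12(\E x(T))^2$. This follows from $-\frac12a^2=\min_m(\frac12m^2-am)$.

\section{Selected equilibria on long horizons}\label{sec:results}

We start with an example. Let $y=1/10$ with probability $5/6$ and $y=-1/2$ with probability $1/6$, so that the fields are centered, and let $m_0=-1$. Then $\underline m=-1$ is an equilibrium in which nobody moves. For large $T$ there is also an equilibrium near $+1$, in which almost everybody moves. Table~\ref{tab} compares the two. Coherence, aggregate cost and potential all favor the first, yet the $N$-player game selects the second.

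\begin{table}[ht]
\centering
\begin{tabular}{c|c|cc|cc}
Equilibrium&Coherent&Cost, $y=1/10$&Cost, $y=-1/2$&$J$&$\Pi$\\\hline
$\underline m=-1$&yes&$-0.9$&$-1.5$&$-1$&$-0.5$\\
$\overline m\simeq1$&no&$-1.1+2/T$&$-0.5+2/T$&$-1+2/T$&$-0.5+2/T$
\end{tabular}
\caption{The extreme equilibria in the example. The second row holds up to $O(T^{-2})$.}\label{tab}
\end{table}

The general hypothesis is that there are $\gamma\in\cY\cap(0,1)$ and $\e\in[0,1)$ such that, with $p=\pi(\gamma)$,
\begin{equation}\label{bloc}
\min\cY\geq-\e\qquad\text{and}\qquad p(1-\e)^2>1-p .
\end{equation}
It implies $p>1/2$. Conversely, the second inequality holds for any $p>1/2$ once $\e$ is small. In the example it reads $5/24>4/24$.

\begin{theorem}[The bloc prevails]\label{main}
Assume \eqref{noise} and \eqref{bloc}. There are $T_0$ and $C$, depending only on $p,\e,\gamma$, such that for every $T\geq T_0$ and every $m_0\in[-1,1]$,
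\[
m_N(T)\longrightarrow\overline m\quad\text{in probability as }N\to\infty .
\]
Moreover $\overline m>\e$ and $1-\overline m\leq C/T^2$.
\end{theorem}

The sequence in \eqref{noise} is arbitrary. A diagonal argument therefore gives a version for noise that does not depend on $N$: for $T\ge T_0$,
\[
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\E|m_N(T)-\overline m|=0 .
\]

\begin{corollary}[Incoherent selection]\label{incoh}
Assume \eqref{noise} and \eqref{bloc}. Let $\bar y=\sum_y y\,\pi(y)\leq0$ and $m_0<0$. For all large $T$, the selected equilibrium $\overline m$ is incoherent, the equilibrium $\underline m$ is coherent, and
\[
J(\underline m)<J(\overline m),\qquad\Pi(\underline m)<\Pi(\overline m).
\]
Both gaps equal $2|\bar y|+2|m_0|/T+O(T^{-2})$.
\end{corollary}

\begin{corollary}[The median decides]\label{median}
Assume \eqref{noise}. Let the fields equal $\gamma>0$ with probability $p\in(0,1)\setminus\{1/2\}$, and $-\e<0$ otherwise. If
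\[
\max(\gamma,\e)<1-\sqrt{\frac{\min(p,1-p)}{\max(p,1-p)}},
\]
then for every $m_0\in[-1,1]$, with the inner limit in probability,
\[
\lim_{T\to\infty}\lim_{N\to\infty}m_N(T)=\sign(p-1/2).
\]
\end{corollary}

No relation between $\gamma$ and $\e$ is required. In particular, the corollary covers weak centered two-valued laws with any nonzero skewness. Some asymmetry is needed for such a conclusion, as an elementary reflection argument shows.

\begin{proposition}[Exactly balanced types]\label{refl}
Suppose that exactly $N/2$ players have field $\e$ and $N/2$ have field $-\e$. For every $\eta\in[0,1]$, every $T$ and every initial configuration with $m(\x)<0$, we have $\Prob(m_N(T)>0)\leq1/2$.
\end{proposition}

\section{The $N$-player game: reduced HJB system and pivotal players}\label{sec:N}

In this section, and in the Appendix up to the proof of Theorem~\ref{main}, the fields form a deterministic sequence whose empirical law tends to $\pi$. A \emph{starting point} is a pair $(\tau,\x)$ with $\tau\leq T$. From it we run the equilibrium process $(\x(t))_{0\le t\leq\tau}$, with flip rates $u_i(\tau-t,\cdot)+\eta$. Its final mean is $M=m(\x(\tau))$.

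\subsection{Reduction by symmetry}

Fix a type $y\in\cY$. Let $n$ and $k$ be the numbers of players of this type at $+1$ and at $-1$. By uniqueness, the solution of \eqref{nash} is invariant under relabeling of the players. Hence the players of type $y$ at $+1$ share a value $P(\tau,\x)$ and a control $\beta$, and those at $-1$ share a value $Q(\tau,\x)$ and a control $\alpha$. We write $f^\up$ and $f^\dn$ for a function $f$ evaluated after one player of type $y$ has flipped up or down. Then
\[
\alpha=(P^\up-Q)^+\quad(k\geq1),\qquad\beta=(Q^\dn-P)^+\quad(n\geq1).
\]

Let $\cL=\sum_j(u_j+\eta)\nabla^j$ and $\cA=\partial_\tau-\cL$. On the states with $n=0$, we set $\beta=0$ and define $P$ by the linear equation $\cA P=0$ with $P(0,\x)=m(\x)+y$. On those with $k=0$, we set $\alpha=0$, $\cA Q=0$ and $Q(0,\x)=-m(\x)-y$. By the maximum principle, $|P|,|Q|\leq1+|y|$ everywhere. With $Z=P-Q$, system \eqref{nash} becomes
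\begin{equation}\label{PQ}
\begin{aligned}
\cA P&=\tfrac12\beta^2-\beta(P^\dn-P)-\eta Z^\dn&&(n\geq1),\\
\cA Q&=\tfrac12\alpha^2-\alpha(Q^\up-Q)+\eta Z^\up&&(k\geq1).
\end{aligned}
\end{equation}
A player with no influence on the others would use $\alpha=Z^+$ or $\beta=Z^-$. The true controls satisfy
\begin{equation}\label{pivot}
|\alpha-Z^+|\leq|P^\up-P|\quad(k\geq1),\qquad|\beta-Z^-|\leq|Q^\dn-Q|\quad(n\geq1).
\end{equation}
Informally, a player is \emph{pivotal} where these increments are not small.

\subsection{Why the bloc prevails}

Assume \eqref{noise} and \eqref{bloc}, and let $n,k,P,Q$ refer to the type $\gamma$. Fix $\nu$ and $\mu_0$, depending only on $p$ and $\e$, such that
\begin{equation}\label{nu}
\nu<p,\qquad\nu(1-\e)^2>1-\nu,\qquad\e<\mu_0<2\nu-1 .
\end{equation}
The choice of $\mu_0$ is possible because $\nu>1/(1+(1-\e)^2)\geq(1+\e)/2$. The largest reward a bloc player can get is $1+\gamma$. We define the \emph{regrets}
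\[
D_+=1+\gamma-P,\qquad D_-=1+\gamma-Q ,
\]
which lie in $[0,4]$. The first step shows that the bloc is safe once $\nu N$ of its members are at $+1$.

\begin{proposition}[A safe region]\label{seed}
Let $T>0$. Then $\Prob(M<\mu_0)\to0$, uniformly over the starting points with $n\geq\nu N$. Moreover, for each $\tau\in(0,T]$,
\[
\limsup_{N\to\infty}\ \max_{\x:\,n\geq\nu N}D_+(\tau,\x)\leq\frac1{(\mu_0-\e)^2\tau^2}.
\]
\end{proposition}

The reason is the following. While $n\geq\nu N$, the mean exceeds $\e$, so all types move up and the mean reaches some level $\bar\mu$. Condition \eqref{bloc} ensures that even a collapse could not take the mean below $-\bar\mu$. A bloc player would then get at most $\bar\mu-\gamma$ at $-1$, instead of $\bar\mu+\gamma$. So she does not start a collapse, even when she is pivotal.

\begin{proposition}[The safe region is reached]\label{spread}
There is $T_0=T_0(p,\e,\gamma)$ such that, for every $T\geq T_0$, there is $\tau_0\in(0,T)$ with the following property. Starting from $(T,\x)$, the probability that $n\geq\nu N$ at time $T-\tau_0$ tends to $1$, uniformly in $\x$.
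\end{proposition}

Here is the intuition. Just outside the set of states that lead to a consensus on $+1$, a bloc player at $-1$ is pivotal and gains about $2\gamma$ by flipping. The ordinary incentive to conform is only about $2/\tau$. For large $\tau$ the first effect wins, and the set grows with $\tau$. The other players may be pivotal too. However, we bound the regret by a function of $\tau$ and $n$ alone, and their moves leave such a function unchanged.

\section{Conclusions}\label{sec:concl}

Under \eqref{noise} and \eqref{bloc}, we have identified the equilibrium selected on long horizons in a game with opposing interests and no symmetry. It is always the largest one, whatever the initial opinions. In this regime no rule that enforces coherence, minimal aggregate cost or minimal potential can be valid for all centered laws of the fields.

We have not proved the theorem for $\eta=0$. Without noise, a move that has rate zero could be deterred for a long time by the reaction it would provoke, and our proof of Fact~\ref{f1} below breaks down. We also do not know the optimal form of \eqref{bloc}, or the true size of $T_0$, for which the proof gives a very large value.

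\appendix
\section{Proofs}

The horizon $T$ is fixed. Limits are taken along an arbitrary sequence of starting points, one for each $N$ (or for each $N$ in a subsequence). The resulting estimates are therefore uniform in the starting point. For a function $f(\tau,\x)$ we put
\[
\av f=\E\int_0^\tau f(\tau-t,\x(t))\,dt .
\]
If $f$ is Lipschitz in $\tau$, Dynkin's formula reads
\begin{equation}\label{dynkin}
f(\tau,\x)=\E f(0,\x(\tau))+\av{\cA f}.
\end{equation}
We write $X\lesssim Y$, or $Y\gtrsim X$, if $(X-Y)^+\to0$ in probability. The values of $n$ and $k$ at time $t$ are $n(t)$ and $k(t)$.

By \eqref{bounds}, the process can be built from two independent Poisson clocks per player. At the \emph{noise clock}, of rate $\eta$, she flips. At the \emph{control clock}, of rate $4$, she flips with probability $u_i/4$. With probability at least $e^{-5T}$, neither of her clocks rings.

\subsection*{Preliminary facts}

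Facts~\ref{f1}--\ref{f3} concern an arbitrary type $y$ and do not use \eqref{bloc}. They remain true when all opinions and fields change sign, which exchanges $(n,P,\beta)$ with $(k,Q,\alpha)$. Put
\[
e=|\cA P-\tfrac12\beta^2|+|\cA Q-\tfrac12\alpha^2| .
\]

\begin{fact}\label{f1}
\begin{itemize}
\item[(i)] $\av e$, $\av{(\alpha-Z^+)^+}$ and $\av{(\beta-Z^-)^+}$ tend to $0$.
\item[(ii)] $\av{\frac kN|\alpha-Z^+|}$ and $\av{\frac nN|\beta-Z^-|}$ tend to $0$. If $\liminf n(0)/N>0$, then also $\av{|\beta-Z^-|}\to0$.
\end{itemize}
\end{fact}

\begin{proof}
Let $f\in\{P,Q\}$. By \eqref{bounds} and \eqref{PQ}, $f$ and $\cA f$ are bounded by absolute constants. We have $\cA(f^2)=2f\cA f-\sum_j(u_j+\eta)(\nabla^jf)^2$. Applying \eqref{dynkin} to $f^2$ gives
\begin{equation}\label{qv}
\av{k(\alpha+\eta)(f^\up-f)^2+n(\beta+\eta)(f^\dn-f)^2}\leq C_T,
\end{equation}
where $C_T$ depends only on $T$. Increments for impossible moves are read as $0$.

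A player is certainly at $+1$ at time $t$ in two cases. Either she starts there and no clock of hers rings, or she starts at $-1$, her noise clock rings once and her control clock does not ring. The relevant event has probability at least $\min(1,\eta t)e^{-5T}$, independently across players. The type has a number of players proportional to $N$, and $N\eta\to\infty$. Hence $\av{\mathbf 1_{\{n\leq a\}}}\to0$ for every fixed $a$. By \eqref{qv},
\[
\av{\beta(f^\dn-f)^2}\leq C_T/a+64\av{\mathbf 1_{\{n\leq a\}}},
\]
so $\av{\beta(f^\dn-f)^2}\to0$. In the same way $\av{\alpha(f^\up-f)^2}\to0$. The Cauchy--Schwarz inequality, \eqref{PQ} and $\eta\to0$ now give $\av e\to0$. By \eqref{pivot},
\[
\big((\beta-Z^-)^+\big)^3\leq\beta(Q^\dn-Q)^2,
\]
and similarly for $\alpha$. This proves (i).

By \eqref{pivot} and \eqref{qv}, $\av{\frac nN(\beta-Z^-)^2}\leq C_T/(N\eta)\to0$, and similarly for $\alpha$. Finally, suppose $\liminf n(0)/N>0$. Counting the players whose clocks never ring, we see that $\min_tn(t)/N$ exceeds a positive constant with probability tending to $1$. The weight $n/N$ can then be removed.
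\end{proof}

By \eqref{dynkin} and Fact~\ref{f1}(i), at the starting point,
\begin{equation}\label{Plow}
P\geq\E M+y-o(1).
\end{equation}

\begin{fact}\label{f2}
Let $H(\tau,\x)$, possibly depending on $N$, be $C^1$ in $\tau$ and satisfy $\cA H\leq-\frac12H|H|$. Assume that $H\geq0$, or that $\liminf n(0)/N>0$. Then
\[
\sup_{t\leq\tau}\E\,(H-Z)^+(\tau-t,\x(t))\leq\E\big(H(0,\x(\tau))-2(M+y)\big)^++o(1).
\]
\end{fact}

\begin{proof}
Let $g=H-Z$. By convexity, $\cA(g^+)\leq\mathbf 1_{\{g>0\}}\cA g$ for almost every $\tau$. Moreover
\[
\cA g\leq\tfrac12\big(\alpha^2-\beta^2-H|H|\big)+e .
\]
Recall that $\alpha,\beta,|Z|\leq4$. If $H\geq0$, then $H\geq Z^+$ on $\{g>0\}$, so $\cA(g^+)\leq4(\alpha-Z^+)^++e$. In general $H|H|\geq(Z^+)^2-(Z^-)^2$ on $\{g>0\}$, so
\[
\cA(g^+)\leq4(\alpha-Z^+)^++4|\beta-Z^-|+e .
\]
We conclude by Dynkin's formula on $[t,\tau]$, Fact~\ref{f1} and $Z(0,\x(\tau))=2(M+y)$.
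\end{proof}

\begin{fact}\label{f3}
Let $c\geq0$ be a constant.
\begin{itemize}
\item[(i)] If $M+y\gtrsim c$, then $k(\tau)/N\lesssim(1+c\tau)^{-2}k(0)/N$.
\item[(ii)] If $M+y\gtrsim-c$, then $n(\tau)/N\gtrsim(1+c\tau)^{-2}n(0)/N$.
\item[(iii)] If $M+y\lesssim c$, then $k(\tau)/N\gtrsim(1+c\tau)^{-2}k(0)/N$.
\end{itemize}
\end{fact}

\begin{proof}
Let $z(s)=2c/(1+cs)$. Both $H=z$ and $H=-z$ solve $\cA H=-\frac12H|H|$. Put $I(t)=\exp\int_0^tz(\tau-s)ds$, so that $I(\tau)=(1+c\tau)^2$. Up to a term $O(\eta)$ and a martingale of variance $O(1/N)$,
\begin{align}
I(\tau)\frac{k(\tau)}N-\frac{k(0)}N&=\int_0^\tau I(t)\Big[\frac kN(z-\alpha)+\frac nN\beta\Big]dt,\label{fk}\\
I(\tau)\frac{n(\tau)}N-\frac{n(0)}N&=\int_0^\tau I(t)\Big[\frac nN(z-\beta)+\frac kN\alpha\Big]dt,\label{fn}
\end{align}
where the brackets are evaluated at $(\tau-t,\x(t))$.

In case (i), Fact~\ref{f2} with $H=z$ gives $\av{(z-Z)^+}\to0$. By Fact~\ref{f1}, $\av\beta\to0$ and $\av{\frac kN(z-\alpha)^+}\to0$. The claim follows from \eqref{fk}.

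In case (ii), we may assume that $n(0)/N$ converges. If the limit is $0$, there is nothing to prove. Otherwise Fact~\ref{f2} with $H=-z$ gives $\av{(Z^--z)^+}\to0$. Hence $\av{(\beta-z)^+}\to0$, and we use \eqref{fn}. Case (iii) is case (ii) with the signs changed.
\end{proof}

From now on we assume \eqref{bloc} and use the constants in \eqref{nu}. Call a sequence of starting points \emph{convergent} if $\tau\to\bar\tau$ and, for each type $y$, $k(0)/N$ tends to some $\bar k_y$. For such a sequence put
\[
\Phi(\mu)=1-\sum_{y\in\cY}\frac{2\bar k_y}{(1+(\mu+y)\bar\tau)^2},\qquad\mu\in[\e,1].
\]

\begin{fact}\label{f4}
Consider a convergent sequence of starting points.
\begin{itemize}
\item[(i)] If $\Phi(\mu_0)>\mu_0$, then $\Phi$ has a unique fixed point $\bar\mu$ in $[\mu_0,1]$, and $M\lesssim\bar\mu$. If also $\Prob(M<\mu_0)\to0$, then $M\to\bar\mu$ in probability.
\item[(ii)] If $\liminf n(0)/N\geq\nu$ for the type $\gamma$, then $\Phi(\mu_0)>\mu_0$ and $|M|\lesssim\bar\mu$.
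\end{itemize}
\end{fact}

\begin{proof}
(i) The map $\Phi$ is continuous, nondecreasing and concave, and $\Phi(1)\leq1$. So $\bar\mu$ exists and is unique, $\Phi(\mu)\leq\mu$ for $\mu\geq\bar\mu$, and the iterates of $\Phi$ from $\mu_0$ and from $1$ both converge to $\bar\mu$. Let $\mu\in[\e,1]$. Apply Fact~\ref{f3} to each type with $c=\mu+y\geq0$, and sum over the types. We find that $M\lesssim\mu$ implies $M\lesssim\Phi(\mu)$, and that $M\gtrsim\mu$ implies $M\gtrsim\Phi(\mu)$. Iterating proves (i).

(ii) Here $\sum_y\bar k_y\leq1-\nu$, so
\begin{equation}\label{Phi}
1-\Phi(\mu)\leq\frac{2(1-\nu)}{(1+(\mu-\e)\bar\tau)^2}.
\end{equation}
In particular $\bar\mu\geq\Phi(\mu_0)\geq2\nu-1>\mu_0$. It remains to show that $M\gtrsim-\bar\mu$.

Suppose that $M\gtrsim-\mu$ with $\mu\geq0$. Then $M+\gamma\gtrsim-\mu$. Since $M\geq2n(\tau)/N-1$, Fact~\ref{f3}(ii) gives $M\gtrsim-\Psi(\mu)$, where
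\[
\Psi(\mu)=\Big(1-\frac{2\nu}{(1+\mu\bar\tau)^2}\Big)^+ .
\]
The iterates of $\Psi$ from $1$ decrease to a fixed point $\mu$, and $M\gtrsim-\mu$. We claim that $\mu<\bar\mu$.

Suppose instead that $\mu\geq\bar\mu$, and put $s=1+\mu\bar\tau$. Then $2\nu/s^2=1-\mu\leq2(1-\nu)$, so $s^2\geq\nu/(1-\nu)\geq4\nu^2$. Hence $\mu\geq1-1/s$, and $\bar\tau=(s-1)/\mu\leq s$. By \eqref{Phi},
\[
\frac{2\nu}{s^2}=1-\mu\leq1-\Phi(\mu)\leq\frac{2(1-\nu)}{(s-\e\bar\tau)^2}\leq\frac{2(1-\nu)}{(1-\e)^2s^2}.
\]
This contradicts \eqref{nu}.
\end{proof}

In the next two proofs, $n,k,P,Q,Z,\alpha,\beta$ and the arrows refer to the type $\gamma$. We put $\sigma=(p-\nu)/3$. Since $(n+k)/N\to p$, for large $N$
\begin{equation}\label{smallk}
k\leq\sigma N\quad\Longrightarrow\quad n\geq(\nu+\sigma)N+1 .
\end{equation}

\subsection*{Proof of Proposition~\ref{seed}: a safe region}

Let $r(\tau,\x)$ be the probability that $M<\mu_0$ from the starting point $(\tau,\x)$, so that $\cA r=0$. Put $\rho=\sqrt\eta$ and $n_*=\lceil\nu N\rceil-1$. We claim that, for large $N$,
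\begin{equation}\label{bar1}
r<\bar r:=\rho(1+\tau)+\rho^{\,n-n_*}\qquad\text{for all }\tau\leq T\text{ and all }\x .
\end{equation}
This gives the first assertion, because $\bar r\leq\rho(2+T)$ when $n\geq\nu N$.

Inequality \eqref{bar1} is trivial when $n\leq n_*$. It also holds at $\tau=0$, since $n>n_*$ implies $m(\x)\geq2\nu-1>\mu_0$. Suppose that it fails for infinitely many $N$. For each of them, take the first $\tau$ at which $r=\bar r$ at some state $\x$. At this point $n>n_*$ and
\begin{equation}\label{touch1}
\rho\leq\partial_\tau r=\cL r\leq\cL\bar r=(1-\rho)\rho^{\,n-n_*-1}\big[n(\beta+\eta)-k(\alpha+\eta)\rho\big].
\end{equation}
If $k\leq\sigma N$, the right side is at most $5N\rho^{\sigma N}$ by \eqref{smallk}. This is less than $\rho$ for large $N$. So $k>\sigma N$.

Pass to a subsequence along which these contact points are convergent. The starting points obtained by flipping one bloc player up or down have the same limit, hence the same $\bar\mu$. By Fact~\ref{f4}(ii), $|M|\lesssim\bar\mu$ from each of the three. The final reward of a bloc player $i$ is at most $|M|+\gamma x_i(\tau)$. If she starts at $-1$, she ends there with probability at least $e^{-5T}$. Dropping her running cost, we get
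\[
\max(Q,Q^\dn)\leq\bar\mu+\gamma-2\gamma e^{-5T}+o(1).
\]
On the other hand, $r$ and $r^\up$ are at most $\rho(2+T)$, which tends to $0$. Fact~\ref{f4}(i) and \eqref{Plow} give
\[
\min(P,P^\up)\geq\bar\mu+\gamma-o(1).
\]
Therefore $\beta=0$ and $\alpha\geq\gamma e^{-5T}$ for large $N$. The bracket in \eqref{touch1} is then at most $N\rho(\rho-\sigma\gamma e^{-5T})<0$. This contradiction proves \eqref{bar1}.

For the second assertion, take any convergent sequence of starting points with $\tau$ fixed and $n\geq\nu N$. By the first assertion, Fact~\ref{f4} and \eqref{Plow}, we have $\limsup D_+\leq1-\bar\mu\leq1-\Phi(\mu_0)$. We conclude by \eqref{Phi} and $\nu>1/2$.\qed

\subsection*{Proof of Proposition~\ref{spread}: the safe region is reached}

In terms of the regrets,
\[
Z=D_--D_+,\qquad\alpha=(D_--D_+^\up)^+,\qquad\beta=(D_+-D_-^\dn)^+ .
\]
To obtain a closed inequality for $D_+$, we need lower bounds on $D_-$. Put
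\[
\zeta(\tau)=\frac2{1+\tau},\qquad\lambda(\tau)=\frac4{\sqrt{1+\tau}},\qquad\theta=\frac\gamma{\gamma+4}.
\]

\begin{fact}\label{f5}
Let $\delta>0$. Uniformly over $\tau\leq T$ and over the indicated states,
\begin{align}
D_-&\geq\theta(D_++\zeta)-o(1)&&\text{if }k\geq1,\label{crude}\\
D_-&\geq(1-\lambda/\gamma)D_++\zeta-o(1)&&\text{if }n\geq\delta N.\label{fine}
\end{align}
\end{fact}

\begin{proof}
Let $q(\tau,\x)=\Prob(M+\gamma<1)$, so that $\cA q=0$. The final reward of a bloc player is at most $|M+\gamma|$. This is always at most $1+\gamma$, and it is at most $1$ when $M+\gamma<1$. Hence
\begin{equation}\label{q}
D_-\geq\gamma q\quad(k\geq1),\qquad D_+\geq\gamma q\quad(n\geq1).
\end{equation}
Fact~\ref{f2} with $H=\zeta$ gives
\[
\zeta-Z\leq2\E(1-M-\gamma)^++o(1)\leq4q+o(1).
\]
By \eqref{q}, $(1+4/\gamma)D_-\geq D_++\zeta-o(1)$, which is \eqref{crude}.

Next take $H=\zeta-\lambda q\leq\zeta$. Since $\zeta'=-\zeta^2/2$ and $\lambda'=-\zeta\lambda/4$,
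\[
\cA H=-\tfrac12\zeta^2+\tfrac14\zeta(\zeta-H)=-\tfrac14\zeta(\zeta+H)\leq-\tfrac12H|H| .
\]
The last inequality is clear for $0\leq H\leq\zeta$. For $H<0$ it reads $\zeta^2+\zeta H+2H^2\geq0$, which is true. Also $H(0,\x(\tau))=2-4\cdot\mathbf 1_{\{M+\gamma<1\}}\leq2(M+\gamma)$. So Fact~\ref{f2} gives $Z\geq\zeta-\lambda q-o(1)$ when $n\geq\delta N$. Together with \eqref{q}, this is \eqref{fine}.
\end{proof}

\noindent\textbf{Constants.} Put
\[
R=\frac2\theta\geq10,\qquad\delta=\frac{\sigma\theta}{16R},\qquad\kappa=\frac{\sigma\theta}{4\log R},
\]
which do not depend on $T$, and
\[
d=\frac{\theta\zeta(T)}8,\qquad\tau_0=(1+T)e^{-2/\kappa}-1 .
\]
As $T\to\infty$, $d$ is of order $1/T$ and $\tau_0$ is of order $T$. We can therefore choose $T_0(p,\e,\gamma)$ such that, for $T\geq T_0$,
\begin{equation}\label{T0}
\tau_0>0,\qquad\lambda(\tau_0)\leq\gamma\delta,\qquad\frac1{(\mu_0-\e)^2\tau_0^2}<d .
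\end{equation}
Fix such a $T$. For $\tau\in[\tau_0,T]$ define
\[
f(\tau,\x)=R^{\,\ell(\tau)-n},\qquad\ell(\tau)=1+N\Big(\nu-\kappa\log\frac{1+\tau}{1+\tau_0}\Big).
\]
Then $f^\up=f/R$ and $f^\dn=Rf$. Using \eqref{smallk}, we also have, for large $N$,
\begin{equation}\label{fprop}
\partial_\tau f=-\frac{\sigma\theta}8N\zeta f,\qquad f(T,\cdot)\leq R^{1-N},\qquad f\leq R^{-\sigma N}\ \text{ if }k\leq\sigma N .
\end{equation}
Note that $d\leq\theta\zeta(\tau)/8$ for all $\tau\leq T$.

\medskip
\noindent\textbf{Claim.} For large $N$,
\begin{equation}\label{bar2}
D_+<d\,(1+\tau/T)+f\qquad\text{for all }\tau\in[\tau_0,T]\text{ and all states with }n\geq1 .
\end{equation}

\begin{proof}
At $\tau=\tau_0$, this follows from Proposition~\ref{seed} and \eqref{T0} if $n\geq\nu N$, and from $f>R>4$ otherwise. Suppose that it fails later, and consider a first contact point $(\tau,\x)$. There,
\[
f\leq D_+\leq2d+f\leq\zeta+f .
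\]
We write \eqref{nash} for a bloc player at $+1$. Flips of players outside the bloc do not change the right side of \eqref{bar2}, so their contribution to $\partial_\tau D_+$ is nonpositive. Moreover $D_+^\up-D_+\leq-f/2$ if $k\geq1$, and $D_+^\dn-D_+\leq Rf$ if $n\geq2$. The player's own terms contribute at most $4\eta$. Therefore
\begin{equation}\label{touch2}
\frac dT-\frac{\sigma\theta}8N\zeta f\leq\partial_\tau D_+\leq-\frac12k\alpha f+(n-1)(\beta+\eta)(D_+^\dn-D_+)^++4\eta .
\end{equation}
If $k\leq\sigma N$, then \eqref{fprop} gives $d/T\leq4\eta+O(NR^{-\sigma N})$, which is false for large $N$. So $k>\sigma N$.

We first estimate the upward moves. By \eqref{crude}, for large $N$,
\[
\alpha\geq D_--D_+^\up\geq\theta(f+\zeta)-o(1)-2d-f/R\geq\frac\theta2(f+\zeta).
\]
So the first term on the right of \eqref{touch2} is at most $-\frac{\sigma\theta}4N(f+\zeta)f$.

The second term vanishes unless $n\geq2$ and $D_+^\dn>D_+$. In that case we show that
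\[
(n-1)\beta\leq\delta ND_+ .
\]
If $n-1<\delta N$, this follows from $\beta\leq D_+$. If $n-1\geq\delta N$, we apply \eqref{fine} after the downward flip. With \eqref{T0}, it gives $D_-^\dn\geq(1-\delta)D_+^\dn\geq(1-\delta)D_+$ for large $N$, and hence $\beta\leq\delta D_+$.

Since $\eta\leq\delta\zeta(T)$ for large $N$, the second term is therefore at most
\[
2\delta N(f+\zeta)Rf=\frac{\sigma\theta}8N(f+\zeta)f .
\]
Inserting the two estimates in \eqref{touch2} leaves $d/T\leq4\eta$, which is false for large $N$.
\end{proof}

We now follow the process forward in time. Consider a point with $\tau\in[\tau_0,T]$ and $f\leq d$. By \eqref{bar2}, $D_+<3d$ if $n\geq1$, and $D_+^\up<3d$ if $k\geq1$. Recall that $3d\leq3\theta\zeta/8$. By \eqref{crude}, for large $N$, we have $D_-\geq7\theta\zeta/8$ at every state with $k\geq1$. So at the point considered, $\beta=0$, and $\alpha\geq\theta\zeta/2$ if $k\geq1$. Hence
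\[
\cL f-\partial_\tau f\leq\Big(-\frac{\theta\zeta}4k+NR\eta+\frac{\sigma\theta\zeta}8N\Big)f .
\]
For large $N$, the right side is negative if $k>\sigma N$, and it is $O(NR^{-\sigma N})$ otherwise.

Start from $(T,\x)$. Stop when $f(T-t,\x(t))$ first reaches or exceeds $d$, or at time $T-\tau_0$ if that comes first. Dynkin's formula and \eqref{fprop} give
\[
d\;\Prob\big(f(T-t,\x(t))\geq d\text{ for some }t\leq T-\tau_0\big)\leq R^{1-N}+O(NR^{-\sigma N}),
\]
uniformly in $\x$. Outside this event, $f(\tau_0,\x(T-\tau_0))<d<1$, which forces $n>\nu N$ at time $T-\tau_0$.\qed

\subsection*{Proof of Theorem~\ref{main}}

By the strong law of large numbers and dominated convergence, it is enough to treat deterministic data $(\x(0),\y)$ whose empirical law converges to the prescribed product law. The starting points $(T,\x(0))$ are then convergent, with $\bar k_y=\pi(y)(1-m_0)/2$. Thus $\Phi=F$ on $[\e,1]$. Enlarging $T_0$ if necessary, we have for $T\geq T_0$ and every $m_0$
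\[
F(\mu_0)\geq1-\frac2{(\mu_0-\e)^2T^2}>\mu_0 .
\]
So the fixed point in Fact~\ref{f4}(i) is $\overline m$. The inequality $\overline m\geq F(\mu_0)$ gives the stated bounds.

Proposition~\ref{spread}, the Markov property at time $T-\tau_0$ and Proposition~\ref{seed} give $\Prob(m_N(T)<\mu_0)\to0$. By Fact~\ref{f4}(i), $m_N(T)\to\overline m$ in probability.\qed

\subsection*{Proof of Corollaries~\ref{incoh} and~\ref{median}}

Fix $\mu\in(\max\cY,1)$. Then $F(-\mu)=-1+O(T^{-2})$, which is less than $-\mu$ for large $T$. Hence $\underline m\leq F(-\mu)$, and $\underline m=-1+O(T^{-2})$. Also $\overline m=1-O(T^{-2})$. The formula for $J$ gives
\[
J(\overline m)=-1-\bar y+\frac{1-m_0}T+O(T^{-2}),\qquad J(\underline m)=-1+\bar y+\frac{1+m_0}T+O(T^{-2}).
\]
Since $\overline m^2-\underline m^2=O(T^{-2})$, Corollary~\ref{incoh} follows from Theorem~\ref{main}.

In Corollary~\ref{median} with $p>1/2$, the hypothesis implies \eqref{bloc}, and Theorem~\ref{main} applies. For $p<1/2$, change the sign of all opinions and fields.\qed

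\subsection*{Proof of Proposition~\ref{refl}: exactly balanced types}

Suppose that $m(\x)=0$. Then there are as many players with $(x_i,y_i)=(1,\e)$ as with $(-1,-\e)$, and as many with $(1,-\e)$ as with $(-1,\e)$. So $(-\x,-\y)$ is a relabeling of $(\x,\y)$. System \eqref{nash} is invariant under relabeling and under the global change of sign. Hence the final mean has a symmetric law when the process starts from such a state, whatever the remaining time.

Since $N$ is even and $m_N$ moves by steps of size $2/N$, it must visit $0$ before changing sign. The strong Markov property at the first visit concludes the proof.\qed

\end{document}
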